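\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\begin{document}
\sloppy

\title{Interpolation of Noisy Erroneous Tables\\ via the Hankel Game Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a real table $\{(x_j,y_j)\}_{j=1}^N$ generated by a fraction $p/q$ with $\deg p\le n$, $\deg q\le m$. All its values may be noisy, and up to $E$ of them may be arbitrary. For $m\ge1$ the normalized denominator is assumed to lie in a given polytope. We replace Jacobi's Hankel polynomials by a recursion of matrix games built from the same sums $\sum_j x_j^ky_j/W'(x_j)$, where $W(x)=\prod_j(x-x_j)$. For $N\ge n+m+2E+1$ this gives a polynomial time estimate of the function at any prescribed real point other than a node. The estimate uses no information about the noise. At the minimal length $N=n+m+2E+1$ its worst-case error is \emph{exactly} the least possible, for arbitrary distinct nodes and for all centrally symmetric sets of perturbations at once. For $m\ge1$ this optimality is proved under $n\ge m-1$ and a nondegeneracy condition on the polytope. For polynomials and known noise bounds we also locate, without false alarms, every error above an explicit threshold, which cannot be lowered when $N=n+2E+1$.

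\textbf{Keywords:} polynomial interpolation, rational interpolation, Hankel matrices, error correction, divided differences, optimal recovery, matrix games

\textbf{MSC 2020:} 41A05, 41A20, 65D05, 94B35, 68W30.
\end{abstract}

\section{Introduction}

The subject of this paper is the recovery of a function from a table
\begin{equation}\label{table}
\begin{array}{c|c|c|c|c}
x&x_1&x_2&\ldots&x_N\\ \hline
y&y_1&y_2&\ldots&y_N
\end{array}
\end{equation}
with distinct nodes, in which every value may be inexact and some values may be entirely wrong. The tool is the \textbf{Hankel matrix} $[\tau_{i+k}]$ generated by
\begin{equation}\label{tau}
\tau_k=\sum_{j=1}^N y_j\frac{x_j^k}{W'(x_j)},\qquad W(x)=\prod_{j=1}^N(x-x_j).
\end{equation}
We write $H_s=\det[\tau_{i+k}]_{i,k=0}^{s-1}$. The \textbf{Hankel polynomial} $\mathcal H_s(x)$ is obtained from $H_{s+1}$ by putting $1,x,\dots,x^s$ in the last row.

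Jacobi \cite{Jacobi} found that the denominator of a rational interpolant is a Hankel polynomial. Uteshev and Baravy \cite{UB} developed this observation in two directions; see also \cite{UBK}. They solved the rational interpolation problem in terms of Hankel polynomials \cite[Theorem 5.2]{UB}. They also proved that if the table comes from a polynomial of degree $n$, with exactly $E$ wrong values and $N\ge n+2E+1$, then, under some nonvanishing conditions, the zeros of $\mathcal H_E$ are the nodes of the wrong values \cite[Theorems 4.4 and 4.5]{UB}. All the other values have to be exact. Exact agreement is also the setting of the Berlekamp--Welch algorithm \cite{BW} and of the recent list decoding algorithms \cite{BCPZZ}. The paper \cite{UB} ends by asking how systematic errors can be told apart from non-systematic ones.

Tables with both kinds of errors have been studied from several sides. After the work of Arora and Khot \cite{AK} and of Guruswami and Zuckerman \cite{GZ}, Kane, Karmalkar and Price \cite{KKP} recovered a polynomial in polynomial time with error close to twice the noise level. They need the outliers to be a minority in every cell of a fine Chebyshev partition. Bouland, Fefferman, Landau and Liu \cite{BFLL} allowed arbitrarily placed outliers at fewer than a quarter of the nodes of a long equidistant table, but their decoder uses an NP oracle. Kaltofen and Yang \cite{KY} gave a numerical decoder for rational functions. For the related Prony system, Katz, Diab and Batenkov \cite{KDB} proved error bounds of optimal order for a fixed number of terms. On the other hand, the least possible worst-case error is described by the theory of optimal recovery \cite{MR}. It is attained by a linear formula in convex symmetric models \cite{MR,EF}, but outliers destroy convexity. One can then search through the possible sets of corrupted values, as is done in secure estimation \cite{MS}, and here there are $\binom NE$ such sets. To our knowledge, no polynomial time method attaining the least possible error has been given for growing $n$ and $E$.

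We give such a method for real tables of the minimal length $N=n+2E+1$. It rests on a statement that involves no model of noise. Fix a real point $t$ other than a node. For a set $T$ of $n+1$ indices let $p_T$ be the Lagrange interpolant of the corresponding part of (\ref{table}). For any $N\ge n+2E+1$ we compute in polynomial time one number $z$ such that
\begin{equation}\label{median}
\min_{T\subset G}p_T(t)\ \le\ z\ \le\ \max_{T\subset G}p_T(t)
\qquad\text{for every set $G$ of $N-E$ indices.}
\end{equation}
Whichever $E$ values are wrong, $z$ lies between two interpolants built from the other values only. For $n=0$ this is the familiar property of the median.

Section \ref{S2} contains a convexity property of divided differences. In Section \ref{S3} we prove (\ref{median}), in a form suited to rational functions, by a recursion of matrix games with Hankel payoff. Section \ref{S4} contains the main result, Theorem \ref{main}. It treats rational interpolation and error correction together in the presence of noise, provided the denominator lies in a given polytope. Its error bound holds for all $N\ge n+m+2E+1$, where $m$ bounds the degree of the denominator. For $N=n+m+2E+1$ no method has a smaller worst-case error; when $m\ge1$ we prove this under $n\ge m-1$ and a nondegeneracy condition. We also show that for longer polynomial tables no single method is optimal for all noise bounds. In Section \ref{S5} we answer the closing question of \cite{UB} for polynomials with known noise bounds, with a threshold that is sharp for $N=n+2E+1$.

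\medskip
\textbf{Remark 1.1.} Unlike the identities of \cite{UB}, our arguments use the order of the real line, and all numbers below are real. Statements about running time refer to rational input and count bit operations.

\section{The Hankel Forms and Divided Differences}\label{S2}

For a set $J$ of indices put $W_J(x)=\prod_{j\in J}(x-x_j)$. If $J\ne\varnothing$, the \textbf{divided difference} of a vector $u=(u_j)$ on $J$ is
$$
[J]u=\sum_{j\in J}\frac{u_j}{W_J'(x_j)} .
$$
It is the coefficient of $x^{|J|-1}$ in the interpolation polynomial of $u$ on $J$. We identify a function with the vector of its values at the nodes, and multiply vectors entrywise. For a proper subset $B$ of $J$ and $j\in J\setminus B$ we have $W_J'(x_j)=W_B(x_j)W'_{J\setminus B}(x_j)$. Hence
\begin{equation}\label{erase}
[J](uW_B)=[J\setminus B]u .
\end{equation}
The bilinear form $(U,V)\mapsto[J](yUV)$ on polynomials will be called the \textbf{Hankel form} of $J$. Its matrix in the monomial basis is $[\tau_{i+k}]$, with the sums (\ref{tau}) computed for the part $J$ of the table. If $H_s\ne0$, then
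\begin{equation}\label{jac}
[J]\Big(y\,\frac{\mathcal H_s}{H_s}\,V\Big)=\frac{H_{s+1}}{H_s}\qquad\text{for every monic $V$ of degree $s$.}
\end{equation}
Indeed, $[J](y\mathcal H_sx^k)$ is a determinant with two equal rows for $k<s$, and is $H_{s+1}$ for $k=s$.

Suppose that a polynomial table with $N=n+2E+1$ is exact outside a set $B$ of $E$ errors, so that $\mathcal H_E/H_E=W_B$. By (\ref{erase}) and (\ref{jac}), the ratio $H_{E+1}/H_E$ is the coefficient of $x^n$ in the true polynomial. This formula does not withstand noise.

\begin{example}
Compute $H_2/H_1$ for $n=E=1$, $0<\delta<\eps$ and the table
$$
\begin{array}{c|c|c|c|c}
x&0&1&2&3\\ \hline
y&\eps-\delta&0&0&\eps
\end{array}
$$
\end{example}

\textbf{Solution.} Here $\tau_0=\delta/6$, $\tau_1=\eps/2$, $\tau_2=3\eps/2$, so $H_2/H_1=\frac32\eps(1-\eps/\delta)$. This is unbounded as $\delta\to0$, although the table stays within $\eps$ of the zero polynomial. At the same time the zero $3\eps/\delta$ of $\mathcal H_1$ moves away from the nodes. \qed

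Formula (\ref{jac}) says that $\mathcal H_s/H_s$ is an equilibrium of the Hankel form on the set of all monic polynomials of degree $s$. We shall restrict the form to suitable polytopes instead. They come from the following theorem. Its proof treats a linear functional of $\prod(x-\gamma_i)$ as a symmetric multiaffine function of the zeros, as in the theory of blossoms \cite{Ramshaw}.

\begin{theorem}\label{simplex}
Let $\alpha_1\le\dots\le\alpha_d$ and $\beta_1\le\dots\le\beta_d$, and let $\alpha_{i+1}\le\beta_i$ for $1\le i<d$. If $\alpha_i\le\gamma_i\le\beta_i$ for all $i$, then $\prod_{i=1}^d(x-\gamma_i)$ is a convex combination of the polynomials
\begin{equation}\label{vert}
\prod_{i=1}^{s}(x-\alpha_i)\prod_{i=s+1}^{d}(x-\beta_i),\qquad s\in\{0,\dots,d\}.
\end{equation}
\end{theorem}

\textbf{Proof.} We start with an observation that will be used again later.

\begin{lemma}\label{sort}
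If two sequences $(\alpha_i)$, $(\beta_i)$ are nondecreasing and $\alpha_i\le\gamma_i\le\beta_i$ for all $i$, then the same inequalities hold for the nondecreasing rearrangement of $(\gamma_i)$.
\end{lemma}

\textbf{Proof of Lemma \ref{sort}.} The numbers $\gamma_1,\dots,\gamma_i$ are at most $\beta_i$, and $\gamma_i,\dots,\gamma_d$ are at least $\alpha_i$. So the $i$th smallest term lies in $[\alpha_i,\beta_i]$. \qed

\textbf{Proof of Theorem \ref{simplex} (continued).} Assume first that $\alpha_{i+1}<\beta_i$ for all $i<d$. Let $\varphi$ be a linear functional on polynomials of degree at most $d$, and put $F(\gamma)=\varphi\big(\prod_i(x-\gamma_i)\big)$. Among the points of the box $\prod_i[\alpha_i,\beta_i]$ at which $F$ is maximal, choose one with the largest $\sum\gamma_i^2$. By Lemma \ref{sort} we may take $\gamma_1\le\dots\le\gamma_d$.

Suppose that $\alpha_i<\gamma_i<\beta_i$. Then $F$, being affine in $\gamma_i$, is constant in this variable, and moving $\gamma_i$ to one of the endpoints increases $\sum\gamma_i^2$. Hence $\gamma_i\in\{\alpha_i,\beta_i\}$ for every $i$. If $\gamma_i=\beta_i$ and $i<d$, then $\gamma_{i+1}\ge\beta_i>\alpha_{i+1}$, so $\gamma_{i+1}=\beta_{i+1}$. Thus the maximum of every $\varphi$ is attained at one of the polynomials (\ref{vert}), and the separation theorem gives the claim.

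In the general case, replace each $\beta_i$ by $\beta_i+\delta$ and let $\delta\downarrow0$ along a sequence for which the coefficients of the convex combination converge. \qed

\begin{cor}\label{windows}
Let $x_1<\dots<x_N$, let $K,d\ge0$, and let $G=\{g_1<\dots<g_{K+1+d}\}$. Suppose that
$$
V(x)=\prod_{i=1}^d(x-\gamma_i),\qquad x_{g_i}\le\gamma_i\le x_{g_{K+1+i}} .
$$
Then the functional $u\mapsto[G](uV)$ is a convex combination of the divided differences $[T_0],\dots,[T_d]$, where $T_s=\{g_{s+1},\dots,g_{s+K+1}\}$. In particular, so is $[T]$ for every $T\subset G$ with $|T|=K+1$.
\end{cor}

\textbf{Proof.} Take $\alpha_i=x_{g_i}$ and $\beta_i=x_{g_{K+1+i}}$. The polynomials (\ref{vert}) are then $W_{G\setminus T_s}$, and (\ref{erase}) gives the first claim. For the second take $V=W_{G\setminus T}$: the $i$th element of $G\setminus T$ lies between $g_i$ and $g_{K+1+i}$. \qed

The second claim is Popoviciu's classical refinement property of divided differences; see \cite{deBoor}.

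\section{The Hankel Games}\label{S3}

In this section $x_1<\dots<x_N$ and $0\le K<N$, and $T$ always denotes a set of $K+1$ indices. Let $\mathcal Q$ be the convex hull of $\kappa$ given polynomials, called its vertices. Polynomial interpolation corresponds to $\mathcal Q=\{1\}$. For a set $G$ of at least $K+1$ indices put
\begin{equation}\label{munu}
\mu(G)=\max_{q\in\mathcal Q}\,\min_{\wt q\in\mathcal Q}\,\min_{T\subset G}\,[T](yq\wt q),\qquad
\nu(G)=\min_{q\in\mathcal Q}\,\max_{\wt q\in\mathcal Q}\,\max_{T\subset G}\,[T](yq\wt q).
\end{equation}
When $G$ is enlarged, $\mu(G)$ does not increase and $\nu(G)$ does not decrease. A \textbf{block} is a set $[l,r]=\{l,\dots,r\}$ of consecutive indices.

\medskip
\textbf{Problem 1.} For a block $J$ with $|J|=K+1+D$, $D\ge0$, find numbers $z_0\le\dots\le z_D$ such that for all $d\in\{0,\dots,D\}$ and $G\subset J$
\begin{equation}\label{spec}
z_d\ge\mu(G)\ \text{ if }\ |G|\ge|J|-d,\qquad\quad z_d\le\nu(G)\ \text{ if }\ |G|\ge K+1+d .
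\end{equation}

We call any solution a \textbf{spectrum} of $J$. A block with at most $K$ elements has the empty spectrum. Condition (\ref{spec}) says that at most $|J\setminus G|$ terms lie below $\mu(G)$, and at most $|J\setminus G|$ terms lie above $\nu(G)$. For $K=0$ and $\mathcal Q=\{1\}$ the spectrum consists of the values $y_j$, $j\in J$, in increasing order.

The value of the \textbf{matrix game} with matrix $A$ is $\max_u\min_w u^{\top}Aw=\min_w\max_u u^{\top}Aw$, where $u$ and $w$ run over probability vectors. The equality is von Neumann's minimax theorem. For rational $A$ the value is found exactly in polynomial time by linear programming \cite{Schrijver}.

\begin{theorem}\label{spectrum}
Every real table (\ref{table}) has a spectrum for each of its blocks. These spectra can be found by solving $O(N^3\log N)$ matrix games with at most $N\kappa$ rows and columns. If the table and the vertices of $\mathcal Q$ are rational, the computation is exact and takes polynomial time.
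\end{theorem}

\textbf{Proof.} We treat the blocks in order of increasing length. Solving the problem first with groups of values erased is in the spirit of Forney's generalized minimum distance decoding \cite{Forney}. Here the shorter blocks will determine the strategies of a game on the longer one.

Renumber the current block as $J=[1,M]$, where $M=K+1+D$, and put
$$
\underline z_d=\max_{G\subset J,\ |G|=M-d}\mu(G),\qquad
\overline z_d=\min_{G\subset J,\ |G|=K+1+d}\nu(G).
$$
These numbers are used in the proof only. By the monotonicity of $\mu$ and $\nu$, both sequences are nondecreasing in $d$, and (\ref{spec}) is equivalent to
\begin{equation}\label{goal}
\underline z_d\le z_d\le\overline z_d .
\end{equation}
By Lemma \ref{sort} it suffices to satisfy (\ref{goal}) for each $d$ separately and then sort the results. Fix $d$ and put $\wt d=D-d$.

The \emph{end blocks} of $J$ are $[1,r]$ with $r<M$ and $[l,M]$ with $l>1$. Their spectra are already known. The terms of these spectra, at most $N^2$ in all, cut the real line into open intervals, which we call \emph{gaps}. Take a gap $(c,\wt c)$; its endpoints may be infinite. For an end block $P$, let $a(P)$ be the number of terms of its spectrum that are at most $c$, and let $\wt a(P)$ be the number of those that are at least $\wt c$, counted with multiplicity. No term lies in the gap, so
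\begin{equation}\label{sum}
a(P)+\wt a(P)=\max\{|P|-K,0\}.
\end{equation}
For $i\in\{1,\dots,d\}$ define
\begin{equation}\label{LR}
\begin{aligned}
L_i&=\max\big(\{1\}\cup\{l>1:\ a([l,M])\ge d+1-i\}\big),\\
R_i&=\min\big(\{M\}\cup\{r<M:\ a([1,r])\ge i\}\big).
\end{aligned}
\end{equation}
Both sequences are nondecreasing. If $d\ge1$, put $R_{d+1}=R_d$. Let
\begin{equation}\label{Us}
U_s(x)=\prod_{i=1}^{s}(x-x_{L_i})\prod_{i=s+1}^{d}(x-x_{R_{i+1}}),\qquad s\in\{0,\dots,d\}.
\end{equation}
The shift of the subscript in $R_{i+1}$ is what will make Theorem \ref{simplex} applicable. Define $\wt L_i$, $\wt R_i$, $\wt U_s$ by the same formulas, with $\wt a,\wt d$ in place of $a,d$. The gap is now tested as follows.

\begin{enumerate}
\item If $L_i>R_i$ for some $i\le d$, answer \emph{down}.
\item Otherwise, if $\wt L_i>\wt R_i$ for some $i\le\wt d$, answer \emph{up}.
\item Otherwise, compute the value $v$ of the \textbf{Hankel game} with entries
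$$
[J]\big(y\cdot U_sq\cdot\wt U_k\wt q\,\big).
$$
Its rows are the pairs $(s,q)$ and its columns are the pairs $(k,\wt q)$, where $0\le s\le d$, $0\le k\le\wt d$, and $q,\wt q$ are vertices of $\mathcal Q$. Answer \emph{down} if $v\le c$, answer \emph{up} if $v\ge\wt c$, and return $v$ if $c<v<\wt c$.
\end{enumerate}

\begin{lemma}\label{test}
The answer down implies $\underline z_d\le c$. The answer up implies $\overline z_d\ge\wt c$. A returned number $v$ satisfies $\underline z_d\le v\le\overline z_d$.
\end{lemma}

\textbf{Proof of Lemma \ref{test}.} We prove two assertions.
\begin{itemize}
\item[(A)] If $\underline z_d>c$, then $L_i\le R_i$ for all $i\le d$, and $v\ge\underline z_d$ whenever step 3 is reached.
\item[(B)] If $\overline z_d<\wt c$, then $\wt L_i\le\wt R_i$ for all $i\le\wt d$, and $v\le\overline z_d$ whenever step 3 is reached.
\end{itemize}
They give the first two claims at once. They also give the third: if the hypothesis of (A) fails, then $\underline z_d\le c<v$, and if that of (B) fails, then $v<\wt c\le\overline z_d$.

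Let $\underline z_d>c$. Choose $G=\{g_1<\dots<g_{K+1+\wt d}\}$ with $\mu(G)=\underline z_d$, and let $q\in\mathcal Q$ attain the maximum in the definition of $\mu(G)$. Write $B=J\setminus G=\{b_1<\dots<b_d\}$. We claim that every end block $P$ satisfies
\begin{equation}\label{count}
|B\cap P|\ge a(P),\qquad |G\cap P|\le K+\wt a(P).
\end{equation}
Suppose that $e=|B\cap P|<a(P)$. Then the spectrum of $P$ has a term $z_e(P)$, and this term is at most $c$. Also $|G\cap P|=|P|-e\ge K+1$. Property (\ref{spec}) for $P$ gives $z_e(P)\ge\mu(G\cap P)\ge\mu(G)>c$, a contradiction. This proves the first inequality in (\ref{count}), and the second follows from it by (\ref{sum}).

By the first inequality and (\ref{LR}), the block $[1,R_i]$ contains at least $i$ elements of $B$, and $[L_i,M]$ contains at least $d+1-i$ of them. (This is trivial if $R_i=M$ or $L_i=1$, respectively.) Therefore
\begin{equation}\label{own}
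L_i\le b_i\le R_i\qquad\text{for } i\in\{1,\dots,d\},
\end{equation}
which proves the first part of (A).

Now let $1\le i\le\wt d$. The blocks $[1,g_{K+i}]$ and $[g_{i+1},M]$ are end blocks. They contain $K+i$ and $K+1+\wt d-i$ elements of $G$, respectively. The second inequality in (\ref{count}) gives $\wt a([1,g_{K+i}])\ge i$ and $\wt a([g_{i+1},M])\ge\wt d+1-i$. Therefore
\begin{equation}\label{other}
g_{i+1}\le\wt L_i,\qquad \wt R_i\le g_{K+i}\qquad\text{for } i\in\{1,\dots,\wt d\}.
\end{equation}

Suppose that step 3 is reached. Apply Theorem \ref{simplex} with $\alpha_i=x_{L_i}$, $\beta_i=x_{R_{i+1}}$, $\gamma_i=x_{b_i}$. Its hypotheses hold, since (\ref{own}) gives $L_i\le b_i\le R_{i+1}$ for $i\le d$ and $L_{i+1}\le R_{i+1}$ for $i<d$. So $W_B$ is a convex combination of $U_0,\dots,U_d$. It follows that $W_Bq$ is a convex combination of the polynomials attached to the rows, that is, a mixed strategy of the row player. By (\ref{erase}), its payoff against a column $(k,\wt q)$ is
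\begin{equation}\label{payoff}
[J]\big(y\,W_Bq\,\wt U_k\wt q\,\big)=[G]\big(yq\wt q\,\wt U_k\big).
\end{equation}
The $i$th zero of $\wt U_k$ is the node with index $\wt L_i$ or $\wt R_{i+1}$. Since step 2 has been passed, (\ref{other}) gives
$$
g_i\le\wt L_i\le\wt R_i\le\wt R_{i+1}\le g_{K+1+i};
$$
for $i=\wt d$ we use $\wt R_{\wt d+1}=\wt R_{\wt d}$. By Corollary \ref{windows}, the number (\ref{payoff}) is a convex combination of numbers $[T](yq\wt q)$ with $T\subset G$. Each of them is at least $\mu(G)$ by the choice of $q$. Hence $v\ge\mu(G)=\underline z_d$, and (A) is proved.

To obtain (B), replace $y$ by $-y$. This turns $\mu,\nu$ into $-\nu,-\mu$, so the spectra of the end blocks, negated and reversed, are spectra for the new table. Take $\wt d$ in place of $d$, and the gap $(-\wt c,-c)$. The objects with and without a tilde are interchanged, and $\underline z_d$ is replaced by $-\overline z_d$. The matrix of the game is transposed and negated, so its value becomes $-v$ by the minimax theorem. Assertion (A) for the new table is assertion (B) for the old one. \qed

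\textbf{Proof of Theorem \ref{spectrum} (continued).} If some test returns a number, we take it as $z_d$. By Lemma \ref{test} the leftmost gap cannot give \emph{down} and the rightmost gap cannot give \emph{up}, because $\underline z_d$ and $\overline z_d$ are finite. In particular, a number is returned when there is only one gap; this covers the initial case $M=K+1$. If neither extreme gap returns a number, we bisect the list of gaps, keeping an \emph{up} on the left and a \emph{down} on the right. After $O(\log N)$ tests, either a number has been returned, or we have two adjacent gaps with the answers \emph{up} and \emph{down}. In the latter case their common endpoint satisfies (\ref{goal}) by Lemma \ref{test}.

There are $O(N^2)$ blocks and at most $N$ values of $d$ for each, which gives the stated number of games. Earlier spectra enter a game only through the indices (\ref{LR}). Hence the entries of every game have bit length bounded by a fixed polynomial in the length of the input. Every term of every spectrum is the value of one of these games, so the whole computation takes polynomial time. \qed

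\begin{example}
Find $z_1$ for $K=3$, $\mathcal Q=\{1\}$ and the table
$$
\begin{array}{c|c|c|c|c|c|c}
x&0&1&\mathbf 2&3&4&5\\ \hline
y&0&11&\mathbf{56}&270&639&1250
\end{array}
$$
which is within $1$ of $10x^3$ except at $x=2$.
\end{example}

\textbf{Solution.} The divided differences on the blocks $[1,4]$, $[2,5]$, $[3,6]$ are $45/2$, $-7/3$, $29/2$. All three are spoiled by the error. The spectra of $[1,5]$ and $[2,6]$ are $(-7/3,\,45/2)$ and $(-7/3,\,29/2)$. For the gap $(-7/3,\,29/2)$ we get $L_1=2$, $R_1=5$, $\wt L_1=3$, $\wt R_1=4$. Thus
$$
U_0=x-4,\quad U_1=x-1,\qquad \wt U_0=x-3,\quad \wt U_1=x-2 .
$$
Since $(\tau_0,\tau_1,\tau_2)=\frac1{24}(50,101,449)$, the matrix of the game and its value are
$$
\frac18\begin{pmatrix}114&81\\65&82\end{pmatrix},\qquad v=\frac{4083}{400}=10.2075 .
$$
The value lies in the gap, so $z_1=v$. As (\ref{spec}) requires, it is between the extreme third divided differences $121/12$ and $247/24$ of the five sound values. Here $\mathcal H_1/H_1=x-101/50$ is a mixed strategy of both players, and therefore $v=H_2/H_1$ by (\ref{jac}). \qed

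\section{Polynomial and Rational Interpolation: Noisy Erroneous Table}\label{S4}

Fix integers $n,m\ge0$ and a real point $t$ that is not a node. Put $K=n+m$ and $D=N-K-1$, and assume $D\ge0$. Let $\mathcal Q$ be the convex hull of $\kappa$ given polynomials $q$ with $\deg q\le m$ and $q(t)=1$. For $m=0$ this means $\mathcal Q=\{1\}$. Let $\mathcal N$ be a nonempty set of real functions on $\{t,x_1,\dots,x_N\}$ with $\mathcal N=-\mathcal N$. Its elements are the admissible \textbf{perturbations}.

\medskip
\textbf{Problem 2.} An unknown function has the form
\begin{equation}\label{class}
f=\frac pq+\eta,\qquad \deg p\le n,\quad q\in\mathcal Q,\quad q(x_j)\ne0\text{ for all }j,\quad \eta\in\mathcal N .
\end{equation}
The table (\ref{table}) satisfies $y_j=f(x_j)$ for all but at most $E$ indices. Estimate $f(t)$.

\medskip
If $\eta(t)=0$, then $\eta$ is measurement noise and we are estimating $p(t)/q(t)$. Allowing $\eta(t)\neq0$ covers functions that are only approximately rational. The \textbf{worst-case error} of a map $\Phi:\mathbb R^N\to\mathbb R$ is the supremum of $|\Phi(y)-f(t)|$ over all pairs $(f,y)$ allowed in Problem 2.

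For $|T|=K+1$ denote by $\mathcal L_Tu$ the value at $t$ of the interpolation polynomial of $u$ on $T$:
$$
\mathcal L_Tu=\sum_{j\in T}\ell_{T,j}u_j,\qquad \ell_{T,j}=\prod_{i\in T\setminus\{j\}}\frac{t-x_i}{x_j-x_i}.
$$
A change of variable turns this into a divided difference. Put
\begin{equation}\label{mob}
\xi_j=\frac1{x_j-t},\qquad y_j^*=\xi_j^{\,n-m}y_j,\qquad q^*(\xi)=\xi^mq(t+1/\xi).
\end{equation}
If $\deg h\le K$, then $\xi^Kh(t+1/\xi)$ is a polynomial in $\xi$ of degree at most $K$, and its coefficient of $\xi^K$ is $h(t)$. Hence, with divided differences taken at the nodes $\xi_j$,
\begin{equation}\label{transfer}
\mathcal L_Tu=[T](\xi^Ku),\qquad \mathcal L_T(yq\wt q)=[T](y^*q^*\wt q^{\,*}).
\end{equation}
Number the nodes so that $\xi_1<\dots<\xi_N$. Let $z_0\le\dots\le z_D$ be the spectrum given by Theorem \ref{spectrum} for the whole table $\{(\xi_j,y_j^*)\}$ and the polytope $\{q^*:q\in\mathcal Q\}$. We call it the \textbf{spectrum at $t$}. It satisfies (\ref{spec}), with $\mathcal L_T$ in place of $[T]$ in (\ref{munu}). In particular, for $m=0$ and $N\ge n+2E+1$ the number $z=z_E$ satisfies (\ref{median}).

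The lower bound needs the following condition, which always holds for $m=0$.
\begin{itemize}
\item[(C)] $n\ge m-1$, and $\mathcal Q$ contains coprime polynomials $q,\wt q$ with no zeros at the nodes and with $\deg q=m$.
\end{itemize}

\begin{theorem}\label{main}
The spectrum at $t$ does not depend on $E$ or $\mathcal N$, and for rational input it is computed in polynomial time. Put
\begin{equation}\label{omega}
\omega=\sup\big\{\,|\mathcal L_T(\eta q\wt q)-\eta(t)|\ :\ \eta\in\mathcal N,\ \ q,\wt q\in\mathcal Q,\ \ |T|=n+m+1\,\big\}\in[0,\infty].
\end{equation}
\begin{itemize}
\item[(a)] If $0\le E\le D$, then every pair $(f,y)$ of Problem 2 satisfies
\begin{equation}\label{encl}
z_{D-E}-\omega\ \le\ f(t)\ \le\ z_E+\omega .
\end{equation}
\item[(b)] If $N\ge n+m+2E+1$, then every such pair satisfies $|z_E-f(t)|\le\omega$.
\item[(c)] If $N=n+m+2E+1$ and (C) holds, then every map $\Phi:\mathbb R^N\to\mathbb R$ has worst-case error at least $\omega$. In this case the middle term $z_E$ of the spectrum has exactly the least possible worst-case error, for all sets $\mathcal N$ simultaneously.
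\end{itemize}
\end{theorem}

\textbf{Proof.} The first sentence follows from the construction and Theorem \ref{spectrum}.

Let $G=\{j:y_j=f(x_j)\}$, so that $|G|\ge N-E=K+1+(D-E)$. Let $q$ be the true denominator and let $\wt q\in\mathcal Q$ be arbitrary. On $G$ we have $yq\wt q=p\wt q+\eta q\wt q$. The polynomial $p\wt q$ has degree at most $K$, and its value at $t$ is $p(t)=f(t)-\eta(t)$. So for $T\subset G$
$$
\mathcal L_T(yq\wt q)=f(t)+\mathcal L_T(\eta q\wt q)-\eta(t).
$$
Consequently $\mu(G)\ge f(t)-\omega$ and $\nu(G)\le f(t)+\omega$. By (\ref{spec}), $z_E\ge\mu(G)$ and $z_{D-E}\le\nu(G)$. This proves (a). Under the hypothesis of (b) we have $E\le D-E$, hence $z_E\le z_{D-E}$, and (b) follows from (a).

For (c) we use the two-point argument of optimal recovery \cite{MR}. Fix $\eta\in\mathcal N$, a set $T$, and at first a pair $q,\wt q$ with the properties listed in (C). Let $h$ be the polynomial of degree at most $n+m$ that agrees with $\eta q\wt q$ on $T$. There are polynomials $p,\wt p$ of degree at most $n$ with
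$$
\wt p\,q-p\,\wt q=2h .
$$
Indeed, by coprimality we can choose $p$ of degree at most $m-1\le n$ such that $q$ divides $2h+p\wt q$; for $m=0$ take $p=0$. The quotient $\wt p$ has degree at most $n$, because $\deg q=m$. The functions
$$
f=\frac pq+\eta,\qquad \wt f=\frac{\wt p}{\wt q}-\eta
$$
both have the form (\ref{class}). Their difference $\wt f-f=2\big(h/(q\wt q)-\eta\big)$ vanishes at the nodes of $T$. Split the other $2E$ indices into two sets of size $E$. Let $y$ equal $f$ on $T$ and on the first set, and $\wt f$ on the second. Both $(f,y)$ and $(\wt f,y)$ are allowed in Problem 2. For one of them the error of $\Phi(y)$ is at least
$$
\tfrac12|\wt f(t)-f(t)|=|h(t)-\eta(t)|=|\mathcal L_T(\eta q\wt q)-\eta(t)| .
$$

The last expression is continuous in $(q,\wt q)$. So it remains to check that pairs with the properties in (C) are dense in $\mathcal Q\times\mathcal Q$, which is trivial for $m=0$. For $m\ge1$, multiply the coefficient of $x^m$ in $q$, the resultant of $q$ and $\wt q$ with formal degrees $m$, and $\prod_jq(x_j)\wt q(x_j)$. This is a polynomial in the coefficients, and it is nonzero exactly at the pairs in question. On the segment joining any pair to the pair given by (C), it has only finitely many zeros. Density follows. \qed

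For the usual noise model the optimal error has a closed form.

\begin{cor}\label{box}
Let $\eps_1,\dots,\eps_N\ge0$ and $\mathcal N=\{\eta:\ \eta(t)=0,\ |\eta(x_j)|\le\eps_j\text{ for all }j\}$. Then
\begin{equation}\label{omegabox}
\omega=\max_{q,\wt q}\ \max_{0\le s\le D}\ \sum_{j\in T_s}\eps_j\,\big|q(x_j)\,\wt q(x_j)\,\ell_{T_s,j}\big| ,
\end{equation}
where $q,\wt q$ run over the vertices of $\mathcal Q$, and $T_s=[s+1,s+K+1]$ in the numbering with $\xi_1<\dots<\xi_N$.
\end{cor}

\textbf{Proof.} By (\ref{transfer}) and Corollary \ref{windows}, every $\mathcal L_T$ is a convex combination of the $\mathcal L_{T_s}$. The expression $|\mathcal L_{T_s}(\eta q\wt q)|$ is convex in $q$ and in $\wt q$ separately, so it is largest at a pair of vertices. Maximizing over $\eta$ gives (\ref{omegabox}). \qed

The same estimate also solves the problem for smooth functions.

\begin{cor}
Let $m=0$ and $N=n+2E+1$. Let $f\in C^{n+1}(\mathbb R)$ satisfy $|f^{(n+1)}|\le1$, and let $y_j=f(x_j)$ for all but at most $E$ indices. Then
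$$
|z_E-f(t)|\le\frac1{(n+1)!}\max_{|T|=n+1}|W_T(t)| ,
$$
and no method has a smaller worst-case error on this class.
\end{cor}

\textbf{Proof.} Take for $\mathcal N$ the restrictions of all such $f$. This set is unchanged by adding polynomials of degree at most $n$. By the remainder formula for Lagrange interpolation, (\ref{omega}) is at most the stated number, and $x^{n+1}/(n+1)!$ attains it. \qed

\textbf{Remark 4.1.} For $m\ge1$ some restriction on the denominator is unavoidable when all $\eps_j>0$. A fraction $\delta/(x-\gamma)$ with $\gamma$ close to $t$ can be arbitrarily small at the nodes and take any value at $t$. On the other hand, every bounded set of normalized denominators lies in a simplex $\mathcal Q$ with $m+1$ vertices. The optimality in Theorem \ref{main}(c) refers to the chosen $\mathcal Q$.

\medskip
\textbf{Remark 4.2.} The method returns values, and $z_E$ need not be a polynomial in $t$ even for $m=0$. If the $\eps_j$ are known and a polynomial is wanted, solve the linear inequalities $|\widehat p(t)-z_E(t)|\le\omega(t)$ on any finite set of points $t$. The true polynomial is a solution, and every solution is within $2\omega(t)$ of it at these points.

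\medskip
The restriction on $N$ in part (c) cannot be removed by choosing a better method.

\begin{theorem}\label{long}
Let $m=0$ and $N\ge n+2E+2$. No map $\Phi:\mathbb R^N\to\mathbb R$ has the least possible worst-case error, even up to a finite factor, for all the sets $\mathcal N$ of Corollary \ref{box}.
\end{theorem}

\textbf{Proof.} Put $k=N-n-2E-1\ge1$. Let $\eps_j=1$ on a set of $k$ indices and $\eps_j=0$ elsewhere. The least worst-case error is then zero: discard these $k$ values and apply Theorem \ref{main}(b). So a map with the stated property must return $p(t)$ whenever $y$ differs from the values of $p$ in at most $E+k$ places, and by at most $1$ in each.

Take a set $S$ of $n$ indices and $h=\delta W_S$, with $\delta>0$ so small that $|h(x_j)|\le1$ for all $j$. There are $2E+k+1\le2(E+k)$ other indices. Split them into two sets of size at most $E+k$. Let $y$ equal $h$ on the first set and $0$ elsewhere. Then we must have both $\Phi(y)=0$ and $\Phi(y)=h(t)\ne0$. \qed

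\section{Error Location}\label{S5}

\textbf{Problem 3.} The tolerances $\eps_j\ge0$ are given, and $p$ is an unknown polynomial of degree at most $n$. Call the value $y_j$ \textbf{erroneous} if $|y_j-p(x_j)|>\eps_j$. Assuming that at most $E$ values are erroneous, mark the large errors without marking any value that is not erroneous.

\medskip
Let $E\ge1$ and $N\ge n+2E+1$. For each $j$, delete the $j$th column of the table and take $t=x_j$, $m=0$. Let $z^{(j)}_0\le\dots\le z^{(j)}_{D'}$ be the spectrum at $x_j$ of the remaining table, where $D'=N-n-2\ge2E-1$. Let $\omega_j$ be the number (\ref{omegabox}) for this table. We \textbf{mark} $y_j$ if
\begin{equation}\label{rule}
y_j>z^{(j)}_E+\omega_j+\eps_j\qquad\text{or}\qquad y_j<z^{(j)}_{D'-E}-\omega_j-\eps_j .
\end{equation}
For rational input this rule is evaluated in polynomial time.

\begin{theorem}\label{locate}
Let $E\ge1$ and $N\ge n+2E+1$ in Problem 3.
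\begin{itemize}
\item[(a)] Every value marked by (\ref{rule}) is erroneous.
\item[(b)] Every value with $|y_j-p(x_j)|>\eps_j+2\omega_j$ is marked.
\item[(c)] Let $N=n+2E+1$. For each $j$ there is an instance with $|y_j-p(x_j)|=\eps_j+2\omega_j$ in which no rule with property (a) marks $y_j$.
\end{itemize}
\end{theorem}

\textbf{Proof.} We omit the superscript $(j)$. The remaining table has at most $E\le D'$ erroneous values, so (\ref{encl}) gives
$$
z_{D'-E}-\omega_j\le p(x_j)\le z_E+\omega_j .
$$
If $|y_j-p(x_j)|\le\eps_j$, then neither inequality in (\ref{rule}) holds. This proves (a).

Under the hypothesis of (b), the value $y_j$ is erroneous, so the remaining table has at most $E-1$ erroneous values. Apply (\ref{encl}) with $E-1$ in place of $E$. Since $E\le D'-E+1$, we get
$$
z_E\le z_{D'-E+1}\le p(x_j)+\omega_j,\qquad z_{D'-E}\ge z_{E-1}\ge p(x_j)-\omega_j .
$$
Hence one of the inequalities (\ref{rule}) holds.

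We turn to (c). By (\ref{omegabox}) there are a set $T$ of $n+1$ indices, not containing $j$, and a polynomial $h$ of degree at most $n$ such that $|h(x_i)|\le\eps_i$ for $i\in T$ and $h(x_j)=\omega_j$. Split the $2E-1$ indices outside $T\cup\{j\}$ into sets $A$ and $\wt A$ of sizes $E-1$ and $E$. Put
$$
y=h\ \text{ on }T,\qquad y=2h\ \text{ on }A,\qquad y=0\ \text{ on }\wt A,\qquad y_j=\eps_j+2\omega_j .
$$
For $p=2h$ all the erroneous values lie in $\wt A$, so a rule with property (a) does not mark $y_j$. For $p=0$ they all lie in $A\cup\{j\}$, and this is the required instance. \qed

If all $\eps_j=0$, then all $\omega_j=0$, and the marked nodes are exactly the zeros of the error locator polynomial. For real tables, Theorem \ref{locate} therefore extends the error location of \cite[Theorems 4.4 and 4.5]{UB} to noisy values, under the same inequality $N\ge n+2E+1$.

\begin{example}
Find the thresholds $\eps_j+2\omega_j$ for $n=E=2$, equal tolerances $\eps$, and the nodes $-2,-1,\dots,4$ of \cite[Example 4.3]{UB}.
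\end{example}

\textbf{Solution.} For $t=-1$ the other nodes, in increasing order of $1/(x-t)$, are $-2,4,3,2,1,0$. The sums $\sum|\ell_{T,j}|$ for the four consecutive triples are $7/3$, $31$, $17$, $7$. So the threshold at $-1$ is $63\eps$. The same computation at the other nodes gives
$$
\begin{array}{c|c|c|c|c|c|c|c}
x&-2&-1&0&1&2&3&4\\ \hline
\text{threshold}&99\eps&63\eps&35\eps&15\eps&35\eps&63\eps&99\eps
\end{array}
$$
The errors in the cited example are $-22$ at $x=-1$ and $-7$ at $x=2$. If $\eps<1/5$, exactly these two values are marked, however the other five are perturbed within the tolerance. \qed

\section{Conclusions}

Jacobi's Hankel polynomial is an equilibrium of the Hankel form on all monic polynomials of a given degree. Restricting the form to polytopes, chosen recursively from shorter parts of the table, gives a polynomial time method for real tables with noise and errors. For tables of the minimal length the method has exactly the least worst-case error: unconditionally for polynomials, and under condition (C) for fractions with denominators in a given polytope.

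For longer tables we have proved error bounds but not their optimality. By Theorem \ref{long}, an optimal method for such tables has to use the tolerances, and we do not know whether it can run in polynomial time. The case $n<m-1$ and the case of complex nodes also remain open.

\end{document}
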